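# Learning Simple Languages from Derivatives: A Correction and Nearly Optimal Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yokomori (1988) stated that simple deterministic languages can be learned from a prefix-membership oracle and a derivative oracle in time polynomial in the alphabet size $m$, the number $n$ of nonterminals and the thickness $t$. We show that this is false: no halting learner exists. If $n$ and $t$ are given, the true complexity is $\min(n,mt)^{\Theta(n)}$, up to a factor polynomial in $m$.

We then change the derivative oracle so that it tests for a common left factor. With this oracle alone, every simple language is learned in polynomial time from $O(mn^2\log(mnt)/\log n)$ yes/no queries. This number is polynomial in $m$ and $n$ even when $t$ is exponential. Every deterministic learner needs $\Omega(mn^2)$ queries.

## 1. Introduction

Whether a grammar can be inferred efficiently depends on what the teacher can answer. Angluin [An87] learns regular languages from membership and equivalence queries. An equivalence query, however, requires the teacher to judge a whole grammar, so one would like to manage with questions about the language only.

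For simple languages, Ishizaka [Is90] gives a polynomial-time algorithm using membership queries and equivalence queries on general context-free grammars. Tajima and his coauthors [TTW00, TTWT04] assume a sample that exercises every rule. Yokomori [Yo88] uses neither equivalence queries nor a sample. His teacher completes a prefix in a shortest way and compares two derivatives $u\backslash L/v$. His main theorem [Yo88, Theorem 4.1] asserts polynomial learnability, with $O(m^3n^6t^3)$ time and queries. It is still quoted as established [FRG25], and we know of no published correction.

That theorem cannot be strengthened as it stands, because it is false. We replace it by the following results.

1. No algorithm learns all simple languages from these two oracles, whatever its running time (Theorem 4.1).
2. If $n$ and $t$ are given, the complexity is $\min(n,mt)^{\Theta(n)}$, up to a factor polynomial in $m$ (Theorem 4.2).
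3. If the teacher instead tells whether two left derivatives have a common left factor of at least a given norm, then $O(mn^2\log(mnt)/\log n)$ queries and $\tilde O(m^2n^4t^2)$ time suffice. The prefix-membership oracle is then unnecessary (Theorem 4.3). The dependence of the query bound on $t$ is logarithmic, where [Yo88] claims a cubic one.
4. For deterministic learners, this query bound is optimal up to the factor $\log(mnt)/\log n$. That factor is constant when $m$ and $t$ are polynomial in $n$ (Theorem 4.4).

Several tools come from earlier work. Prime prefix codes are classical [BP85] and were applied to simple grammars in [BCFR06]. Recovering a compressible string by centroid searches among its known substrings is due to Fici, Prezza and Venturini [FPV21]. Our exponential lower bounds follow the hidden-word method of [An81], and a bound similar to Theorem 4.4 is known for finite automata [BDGW94]. The new ingredients are the language families that defeat the derivative oracle, and the *trace*, which reduces grammar inference to the recovery of a few compressible strings.

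Section 2 fixes notation. Section 3 introduces traces and rebuilds a grammar from them. Section 4 treats the two inference problems and gives an example run. Section 5 discusses consequences and open questions.

## 2. Preliminaries

Let $\Sigma$ be an ordered alphabet of $m$ letters. We write $\varepsilon$ for the empty word, $|w|$ for the length of $w$ and $w^R$ for its reversal. The notation $\tilde O$ hides factors polynomial in $\log(mnt)$.

**Definition (Derivative/Norm).** For a language $L$, put $u\backslash L/v=\{w\mid uwv\in L\}$, omitting $u$ or $v$ when it is empty. The *norm* $\|L\|$ of a nonempty $L$ is the length of a shortest word of $L$. The set of words of $L$ with no proper prefix in $L$ is $\mathrm{Min}(L)$.

**Definition (Code/Prime).** A *code* is a nonempty prefix-free language. The code $\{\varepsilon\}$ is *trivial*. If $K$ and $R$ are codes, $K$ is a *left factor* of $KR$. A nontrivial code is *prime* if it is not a product of two nontrivial codes.

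Products of codes are codes, and so are their nonempty left derivatives. Norms add under products. We often use the identity

$$x\backslash(KR)=(x\backslash K)R\quad\text{if no proper prefix of }x\text{ is in }K. \tag{1}$$

## 3. Characterizations of Simple Languages

### 3.1 Simple Grammars and Prime Codes

**Definition (Simple grammar [KH66]).** A grammar with initial symbol $S$ is *simple* if its rules have the form $A\to a\alpha$, where $a\in\Sigma$ and $\alpha$ is a string of nonterminals, with at most one rule for each pair $(A,a)$.

As in [Yo88], we require $|\alpha|\le2$, discard useless nonterminals and use leftmost derivations. The *thickness* of a grammar is $\max_A\|L(A)\|$. Let $\mathcal S(m,n,t)$ be the class of languages over $\Sigma$ having a simple grammar with at most $n$ nonterminals and thickness at most $t$. Merging equivalent nonterminals, as [Yo88] does, increases neither parameter. We always take $n\ge2$.

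Every $L(\alpha)$ is a code. If $L=L(S)$ and $S\Rightarrow^*u\alpha$, then $u\backslash L=L(\alpha)$; if there is no such $\alpha$, then $u\backslash L=\emptyset$. Hence reading one letter raises the norm of a derivative by at most $2t$.

Let $\nu_1\le\nu_2\le\cdots$ be the norms of the nonterminals, and put $\nu_0=0$. The first rule of a shortest derivation gives

$$\nu_j=1+\nu_p+\nu_q\quad\text{for some }p,q<j. \tag{2}$$

In particular, we may assume $t<2^n$.

**Lemma 3.1.** *Let $\mathcal K$ be a finite set of nontrivial codes. Suppose that $L$ is the product of a nonempty string $\sigma$ over $\mathcal K$, and that each nonempty $a\backslash K$ ($K\in\mathcal K$, $a\in\Sigma$) is the product of a string $\delta(K,a)$ over $\mathcal K$.*

*Take a nonterminal $[\gamma]$ for each nonempty suffix $\gamma$ of these strings. With initial symbol $[\sigma]$, the rules*
$$[K\gamma]\to a\,[\delta(K,a)]\,[\gamma]\qquad([\varepsilon]\text{ omitted})$$
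*form a simple grammar for $L$. If $|\sigma|=1$ and all $|\delta(K,a)|\le2$, so do the rules $K\to a\,\delta(K,a)$.*

*Proof.* No nonempty product of members of $\mathcal K$ contains $\varepsilon$, and $a\backslash(K\gamma)=(a\backslash K)\gamma$ by (1). By induction on $|w|$, a nonterminal derives $w$ exactly when $w$ belongs to the product that names it. □

The next fact is known [BP85]; we include its short proof.

**Lemma 3.2.** *Every code has a unique factorization into primes.*

*Proof.* Existence follows by induction on the norm.

For codes $K,R$, identity (1) gives
$$K=\mathrm{Min}\{w\mid w\backslash(KR)\ne\emptyset,\ \|w\backslash(KR)\|\le\|R\|\}.$$
So a right factor can be cancelled.

Suppose $PR=P'R'$, where $P,P'$ are prime and $\|P\|\le\|P'\|$. A shortest word of this product begins with a shortest word $x$ of $P$ and with a shortest word of $P'$. Hence $M=x\backslash P'$ is a code, and $R=MR'$ by (1). Cancelling $R'$ gives $PM=P'$. Thus $M$ is trivial, $P=P'$ and $R=R'$. Uniqueness follows by induction. □

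Write $\mathrm{top}(K)$ for the first prime of a nontrivial code $K$. Let $\Pi_L$ be the set of tops of the nonempty, nontrivial left derivatives of $L$. Each such top is $\mathrm{top}(L(A))$ for some nonterminal $A$, so
$$|\Pi_L|\le n\qquad\text{for }L\in\mathcal S(m,n,t).$$

### 3.2 Traces

**Definition (Trace).** For a nontrivial code $K$, let $\kappa(K)$ be the least letter that begins a shortest word of $K$. The *trace* of a code is defined by
$$\lambda(\{\varepsilon\})=\varepsilon,\qquad \lambda(K)=\mathrm{top}(K)\,\lambda(\kappa(K)\backslash K).$$
It is a string of length $\|K\|$ whose symbols are primes. For a string of primes we put $\bar\kappa(P_1\cdots P_i)=\kappa(P_1)\cdots\kappa(P_i)$.

**Example 3.1.** Let $P=\{b^iabc^i\mid i\ge0\}$, $B=\{b\}$ and $C=\{c\}$. A nontrivial factorization of $P$ would have right factor $a\backslash P=\{b\}$. Since $babc\in P$, the code $P$ is prime. Its trace is the two-symbol string $PB$, and the trace of the language $P\cdot B$ is $PBB$. □

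**Lemma 3.3.** *For all codes the following hold.*

1. *$\lambda(KR)=\lambda(K)\lambda(R)$.*
2. *If $\lambda(K)=XY$, then $Y=\lambda(\bar\kappa(X)\backslash K)$.*
3. *The longest common prefix of $\lambda(K_1)$ and $\lambda(K_2)$ is $\lambda(K)$, where $K$ is their common left factor of greatest norm.*

*Proof.* For nontrivial $K$ we have $\mathrm{top}(KR)=\mathrm{top}(K)$ and $\kappa(KR)=\kappa(K)$. Part 1 follows from (1) by induction on $\|K\|$. In particular $\kappa(K)=\kappa(\mathrm{top}(K))$, which gives part 2.

By Lemma 3.2, the code $K$ in part 3 is the product of the longest common initial segment of the two prime factorizations. Write $K_i=KR_i$. Either some $R_i$ is trivial, or $\lambda(R_1)$ and $\lambda(R_2)$ begin with different symbols. Now apply part 1. □

In particular, $K_1$ is a left factor of $K_2$ if and only if $\lambda(K_1)$ is a prefix of $\lambda(K_2)$.

### 3.3 Reconstructing a Simple Grammar from a Trace Table

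Write $Y_u=\lambda(u\backslash L)$ when $u\backslash L\ne\emptyset$.

**Definition (Trace table).** A *trace table* of $L$ consists of

- a set $\Pi$ of primes, with a word $u_P$ satisfying $\mathrm{top}(u_P\backslash L)=P$ for each $P\in\Pi$;
- the strings $Y_\varepsilon$, $Y_{u_P}$ and all defined $Y_{u_Pa}$, for $P\in\Pi$ and $a\in\Sigma$.

Every symbol of these strings must belong to $\Pi$. Primes are represented by distinct names, and their norms are not supplied.

**[Reconstruction]**

1. Put $W_P=Y_{u_P}$ for every $P\in\Pi$.
2. Obtain $Z_{P,a}$ from each defined $Y_{u_Pa}$ by deleting its last $|Y_{u_P}|-|W_P|$ symbols.
3. Read $Y_\varepsilon$ and all the $Z_{P,a}$ from left to right. Let the unread part $X$ of the current string begin with $P'$. If $W_{P'}$ is a prefix of $X$, read it off and continue. Otherwise replace $W_{P'}$ by its longest common prefix with $X$, and return to step 2.
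4. When every string has been read, apply Lemma 3.1 to the decompositions found.

**Lemma 3.4.** *If $|\Pi|\le n$ and the strings of the table have length at most $\tau$, the procedure outputs a simple grammar for $L$ in $O(m^2n^2\tau^2)$ steps.*

*Proof.* We maintain that $W_P=\lambda(K_P)$ for a nontrivial left factor $K_P$ of $u_P\backslash L$. Initially $K_P=u_P\backslash L$.

Write $u_P\backslash L=K_PR_P$. Then $u_Pa\backslash L=(a\backslash K_P)R_P$. So $Z_{P,a}$ is defined exactly when $a\backslash K_P\ne\emptyset$, and it equals $\lambda(a\backslash K_P)$.

By Lemma 3.3, reading off $W_{P'}$ from the trace of a code removes the left factor $K_{P'}$ and leaves the trace of the remaining factor. When $W_{P'}$ is replaced, its new value is nonempty and is the trace of a left factor of $K_{P'}$. Thus the invariant is preserved.

Each replacement shortens some $W_P$, so there are at most $n\tau$ passes, each of cost $O(mn\tau)$. The last pass expresses $L$ and every nonempty $a\backslash K_P$ as products of the $K_P$. Lemma 3.1 then gives a grammar for $L$ with $O(m^2n\tau)$ rules. □

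## 4. Inductive Inference of Simple Languages

### 4.1 Problem Setting

**Definition (Oracles of [Yo88]).** On input $u$, the *prefix-membership oracle* (PMO) returns $uy$ for some shortest $y\in u\backslash L$, or "No" if $u\backslash L=\emptyset$. On input $(u_1,v_1),(u_2,v_2)$, the *derivative oracle* (DEO) tells whether $u_1\backslash L/v_1=u_2\backslash L/v_2$.

A learner knows $\Sigma$. It must halt with a grammar for $L$, whichever correct answers it receives. A randomized learner must do so with probability at least $2/3$.

The algorithm of [Yo88] uses DEO to recognize the nonterminal at the top of the stack. Suppose $S\Rightarrow^*uA\beta$ and $v$ is a shortest word of $L(\beta)$. Then
$$u\backslash L/v=L(A)\,(L(\beta)/v),$$
which can be larger than $L(A)$.

**Example 4.1.** Example 4.4 of [Yo88] concerns the grammar $E\to{*}EE\mid{+}EE\mid(E)\mid\mathrm{id}$ and uses the equation ${*}\backslash L/\mathrm{id}=L$. The word $\mathrm{id}\,{*}\,\mathrm{id}$ belongs to the left side and not to the right. □

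Taking $\mathrm{Min}$ of the displayed derivative does recover $L(A)$, as in [Is90]. This suggests the oracle $\mathrm{DEO}^{\min}$, which compares the sets $\mathrm{Min}(u_i\backslash L/v_i)$. We shall see that it fails too. The following oracle succeeds.

**Definition (Common-factor oracle).** On input $(u_1,u_2,k)$, the *common-factor oracle* (CFO) tells whether there are codes $K,R_1,R_2$ with
$$u_1\backslash L=KR_1,\qquad u_2\backslash L=KR_2,\qquad\|K\|\ge k.$$

Thus CFO divides on the right by a language, where DEO divides by one word. Its answers depend only on $L$. A teacher who has a grammar can obtain them by comparing prime factorizations, which are computable [BCFR06]. CFO is a different assumption from DEO: by the results below, it cannot be simulated with PMO and DEO.

### 4.2 Inference with the Derivative Oracle

**Definition (Hidden family).** Let $L_z$ ($z\in Z$) be finitely many distinct languages, all different from $L_0$. They are *hidden behind* $L_0$ if, for every query, each correct answer for $L_0$ is correct for all but at most four of the $L_z$.

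**Lemma 4.1.** *The following hold also for randomized learners.*

1. *If a learner learns every member of a hidden family within $q$ queries, then $q\ge|Z|/6-1$.*
2. *If arbitrarily large families of simple languages are hidden behind one simple language, no learner learns all simple languages.*

*Proof.* Fix an answer to each query for $L_0$. Let the teacher for $L_z$ give that answer whenever it is correct. Fix the learner's random choices and follow its run on $L_0$ for at most $q$ queries. For all but $4q$ values of $z$, the run on $L_z$ is the same.

A single output is correct for at most one $z$. Averaging over $z$ and the random choices gives $2/3\le(4q+1)/|Z|$, which proves part 1.

For part 2, choose $q$ so that on $L_0$ the learner outputs a grammar for $L_0$ within $q$ queries with probability at least $1/2$. Take $|Z|>12q$. For some $z$, on target $L_z$ it outputs a grammar for $L_0$ with probability at least $\frac12(1-4q/|Z|)>\frac13$. So it fails on $L_z$. □

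The first family is obtained by deleting one word from a product of two palindrome languages. Put
$$H=\{xcx^R\mid x\in\{a,b\}^*\},\qquad J=\{ydy^R\mid y\in\{f,g\}^*\},\qquad L_0=HJ.$$
Let $x'$ be the image of $x$ under $a\mapsto f$, $b\mapsto g$. For $s\in\{a,b\}^\ell$ with $\ell\ge1$, put
$$w_s=s\,c\,s^R\,s'\,d\,s'^R,\qquad L_s=L_0-\{w_s\}.$$

**Lemma 4.2.** *$L_0$ is simple, and $L_s\in\mathcal S(6,O(\ell),O(\ell))$. The $2^\ell$ languages $L_s$ are hidden behind $L_0$ for PMO, DEO and $\mathrm{DEO}^{\min}$.*

*Proof. Grammars.* Let $\Theta$ consist of the words $ep^R$, where $p$ is a prefix of $s$ and $e\in\{\varepsilon,a,b\}$. This set is closed under suffixes. Let $\mathcal K$ consist of

- $H$, $J$, $\{a\}$ and $\{b\}$;
- $\theta J$ and $\{\theta'\}$, for nonempty $\theta\in\Theta$;
- the nonempty derivatives $p\backslash L_s$, for proper prefixes $p$ of $w_s$.

In the first two groups, every nonempty derivative by a letter is a product of at most two members of those groups. In the third group, a letter that continues along $w_s$ gives a member of $\mathcal K$ or $\emptyset$. A letter that leaves $w_s$ gives $\emptyset$ or one of
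$$H\cdot\theta J,\qquad \theta J,\qquad J\cdot\{\theta'\},\qquad\{\theta'\}\qquad(\theta\in\Theta).$$
There are $O(\ell)$ members, each of norm $O(\ell)$. Lemma 3.1 gives the required grammars for $L_s$ and for $L_0=HJ$.

*Queries.* Say that a query *touches* $s$ if one of its left words $u$ begins with $s$, or one of its right words $v$ ends with $s'^R$. A query touches at most four words $s$. Fix a query and an $s$ that it does not touch.

A PMO answer for $L_0$ remains correct for $L_s$ unless it is $w_s$. In that case its argument $u$ would be a proper prefix of $s$. But the answer to such a $u$ is $ucu^Rd\ne w_s$.

Call a pair $(u,v)$ of a DEO query *outer* if $u\in\{a,b\}^*$ and $v\in\{f,g\}^*$. For an outer pair,
$$u\backslash L_0/v=H\,u^Rv^R\,J.$$
Its unique shortest word is $cu^Rv^Rd$, which determines $(u,v)$. Since $u\ne s$, this word also belongs to $u\backslash L_s/v$.

For a pair that is not outer, every word of $u\backslash L_0/v$ lacks $c$ or lacks $d$. Moreover $u\backslash L_s/v=u\backslash L_0/v$, because a factorization $w_s=uwv$ would make the query touch $s$.

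So in both languages, an outer pair has the same derivative as the other pair of the query only if the pairs are identical. Comparisons between two pairs that are not outer are unchanged. Hence DEO gives the same answer for $L_0$ and $L_s$.

Finally, every $u\backslash L_0/v$ is prefix-free. Suppose that $uwv$ and $uww_1v$ both have the form $xcx^Rydy^R$. The letter $c$ lies in their common prefix $uw$ or in their common suffix $v$, and in either case they have the same $x$. In the same way, the letter $d$ shows that they have the same $y$. Thus $w_1=\varepsilon$. It follows that $\mathrm{DEO}^{\min}$ agrees with DEO on $L_0$ and on its subsets. □

Lemmas 4.1 and 4.2 give the following.

**Theorem 4.1.** *For $m\ge6$, no deterministic or randomized algorithm learns all simple languages from PMO and DEO, even if $\mathrm{DEO}^{\min}$ is also available. A learner for $\mathcal S(m,n,n)$ that is given $n$ needs $2^{\Omega(n)}$ queries to these oracles. In particular, Theorem 4.1 of [Yo88] is false.*

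We next determine the complexity for PMO and DEO when $n$ and $t$ are given. Put $\mu=\min(n,mt)$.

**Lemma 4.3.** *Let $m,n\ge6$, $t\ge1$ and $\ell=\lfloor(n-2)/4\rfloor$. Then $\mathcal S(m,n,t)$ contains a family of at least $\mu^{\ell/4}$ languages that is hidden for PMO and DEO.*

*Proof.* Put $h=\min(m-3,\lfloor n/2\rfloor)\ge3$ and $r=\min(t,\lfloor n/(2h)\rfloor)\ge1$. Let $\Gamma$ be the free product of $h$ cyclic groups of order $r+1$, with generators $a_1,\dots,a_h$. Each element is uniquely a sequence of *syllables* $a_i^k$ ($1\le k\le r$) in which neighbours have different generators.

Form a graph on $\Gamma\cup\{\omega\}$ with

- an edge labelled $a_i$ from $g$ to $ga_i$, for all $g\in\Gamma$ and all $i$;
- a loop labelled $c$ at $1$;
- an edge labelled $e$ from $1$ to $\omega$.

Let $L_0$ be the set of labels of paths from $1$ to $\omega$. Let $Z$ be the set of elements with exactly $\ell$ syllables. Obtain $L_z$ by adding a loop labelled $d$ at $z$. These languages are distinct and use $h+3\le m$ letters.

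*Number of languages.* If $r=\lfloor n/(2h)\rfloor$, then $hr\ge n/4$. Otherwise $r=t$ and $h\le n/4$, so $h=m-3$ and $hr\ge mt/2$. In both cases
$$(h-1)r\ge\max(2,\mu/6)\ge\mu^{1/4}.$$
Hence $|Z|\ge((h-1)r)^\ell\ge\mu^{\ell/4}$.

*Queries.* In each of these graphs, no two edges with the same label leave one vertex or enter one vertex. Let $p(u)$ be the vertex reached from $1$ by $u$, and let $q(v)$ be the vertex from which $v$ leads to $\omega$. Either may be undefined. The derivative $u\backslash L/v$ consists of the labels of paths from $p(u)$ to $q(v)$.

This set is empty if an endpoint is undefined or if $p(u)=\omega\ne q(v)$. It is $\{\varepsilon\}$ if both endpoints are $\omega$. In every other case it contains a word with the letter $c$, because $\Gamma$ is strongly connected. Such a word determines both endpoints, because $c$ occurs only at $1$. Thus a DEO answer is a function of its four endpoints, and this function is the same for all the graphs.

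Adding the loop at $z$ changes $p(u)$ only if the part of $u$ before its first $d$ leads to $z$. It changes $q(v)$ only if the part of $v$ after its last $d$ leads from $z$ to $\omega$. So at most four values of $z$ affect a DEO query. At most one affects a PMO query, since shortest paths use no loops.

*Grammars.* Fix $z=a_{i_1}^{k_1}\cdots a_{i_\ell}^{k_\ell}$, and let $z_j$ be the product of its first $j$ syllables.

Let $g\ne1$ end with a power of $a_i$. Let $B(g)$ be the set of elements whose syllable sequence begins with that of $g$. The only edge leaving $B(g)$ goes from $g$ to $ga_i$. Let $E(g)$ be the code of labels of paths that start at $g$ and stop on first leaving $B(g)$. Its nonempty derivatives by letters are
$$a_i\backslash E(g)=\{\varepsilon\},\qquad a_j\backslash E(g)=C(g,j)E(g)\quad(j\ne i),$$
where $C(g,j)=E(ga_j)E(ga_j^2)\cdots E(ga_j^r)$, together with $d\backslash E(z)=E(z)$. Similarly,
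$$a_j\backslash L_z=C(1,j)L_z,\qquad c\backslash L_z=L_z,\qquad e\backslash L_z=\{\varepsilon\}.$$

Unless $g$ is one of the $z_j$, the set $B(g)$ contains no loop, so $E(g)$ depends only on $i$. Call it $D_i$. Put
$$U_j=E(z_j)D_{i_j}^{\,r-k_j},\qquad V_j=D_{i_j}^{\,k_j-1}U_j.$$
Then $C(z_{j-1},i_j)=V_j$, and every other $C(g,i)$ equals $D_i^r$.

Let $\mathcal K$ consist of $L_z$, the $D_i^k$ with $1\le k\le r$, the $U_j$ and the $V_j$. By the displayed equations, a nonempty derivative of $K\in\mathcal K$ by a letter is $\{\varepsilon\}$, or $K$, or $C(g,i)K$, or $K$ with its first factor $E(g)$ removed. Each is a product of at most two members. There are at most $1+hr+2\ell\le n$ members, all of norm at most $r\le t$. Lemma 3.1 gives $L_z\in\mathcal S(m,n,t)$. □

The matching upper bound uses one published result, which is not needed elsewhere in this paper. A finite subset of $L(G)$ is *representative* for $G$ if every rule of $G$ is used in the derivation of one of its words.

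**Proposition [TTWT04].** *Given a sample that is representative for some simple grammar $G$, a simple grammar for $L(G)$ can be learned from membership queries alone. The time is polynomial in $m$, the size of $G$ and the total length of the sample.*

**Lemma 4.4.** *For $m\ge2$, given $n$ and $t$, the class $\mathcal S(m,n,t)$ can be learned deterministically from PMO and DEO in time $m^{O(1)}\mu^{O(n)}$.*

*Proof.* Fix a target grammar within the bounds. First list $\mu^{O(n)}$ integer sequences $(k_1,\dots,k_{n-1})$, including every sequence whose entries are zero or norms of nonterminals. If $t\le n$, then $t\le\mu$, and we take all of $\{0,\dots,t\}^{n-1}$. Otherwise $\mu=n$. We then enumerate the at most $n^{2n}$ systems (2), and for each the at most $(n+1)^n$ choices of entries.

For each listed sequence, start with $U_0=\{\varepsilon\}$ and construct $U_i$ from $U_{i-1}$ as follows. For $u\in U_{i-1}$, use the oracles to select one letter $a$ for each distinct nonempty derivative $ua\backslash L$. Let PMO return $uay$. If $|y|\ge k_i$, put into $U_i$ the word $ua$ followed by the first $k_i$ letters of $y$.

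For each $u$, at most $\min(m,n^2+n+1)\le\mu^3$ letters are selected, since a rule has at most $n^2+n+1$ possible nonterminal strings. So the union $U$ of all these sets has size $\mu^{O(n)}$.

Each nonterminal is the end of a chain $S=A_0,\dots,A_j$ with $j<n$, where $A_i$ occurs in a rule for $A_{i-1}$. Take $k_i=0$ if $A_i$ comes first in that rule, and $k_i=\|L(B)\|$ if it follows $B$. A shortest word of $L(B)R$ begins with a shortest word of $L(B)$. By induction, $U_i$ contains a word $u$ with $u\backslash L=L(A_i\beta)$ for some $\beta$. Hence every member of $\Pi_L$ is $\mathrm{top}(u\backslash L)$ for some $u\in U$.

Every prime factor of a left derivative of $L$ belongs to $\Pi_L$, since reading a word of the preceding factors brings it to the top. Also, if $P=\mathrm{top}(u\backslash L)$, each nonempty $a\backslash P$ is a left factor of $ua\backslash L$. So Lemma 3.1 applies with $\mathcal K=\Pi_L$. It gives a grammar $G'$ of size polynomial in $m,n,t$, because $\|a\backslash P\|\le2t$.

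Now let $x$ be $\varepsilon$ or a word $ua$ with $u\in U$ and $a\in\Sigma$, and suppose PMO returns $xy$. For every prefix $y_1$ of $y$ and every letter $a'$, collect the positive answer, if any, to $xy_1a'$.

This sample is representative for $G'$. Indeed, after a suitable $x$ the leftmost nonterminal is $[\sigma]$ or any prescribed $[\delta(P,a)]$. Each nonempty suffix of that string becomes the leftmost nonterminal after some prefix $y_1$, and the letters $a'$ then exercise all its rules.

All words involved have length polynomial in $n$ and $t$, and $t<2^n\le\mu^n$. PMO answers membership queries, so the Proposition completes the proof. □

Combining Lemmas 4.1, 4.3 and 4.4, we obtain:

**Theorem 4.2.** *Let $m,n\ge6$, $t\ge1$ and $\mu=\min(n,mt)$. Given $n$ and $t$, the class $\mathcal S(m,n,t)$ can be learned from PMO and DEO in time $m^{O(1)}\mu^{O(n)}$. Every learner, even a randomized one, needs at least $\frac16\mu^{\lfloor(n-2)/4\rfloor/4}-1$ queries in the worst case.*

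The lower bound is exponential already for six letters and thickness one.

### 4.3 Inference Algorithm with the Common-Factor Oracle

By Lemma 3.3, for nonempty derivatives CFO answers "Yes" to $(u_1,u_2,k)$ exactly when $Y_{u_1}$ and $Y_{u_2}$ have a common prefix of length $k$. The algorithm uses this to build a trace table by copying long substrings that it has already seen. We first allow it to use PMO, and remove that oracle afterwards.

Let $F$ be the set of substrings of the strings built so far, including the unfinished one. Store $F$ as a tree under the prefix order. Each node has at most $n$ children.

If a nonempty $w\in F$ occurs in $Y_u$ after a prefix $X$, put $x_w=u\bar\kappa(X)$. By Lemma 3.3, $w$ is a prefix of $Y_{x_w}$. Therefore the single query $(x,x_w,|w|)$ tests whether $w$ is a prefix of $Y_x$. The empty string passes this test without a query.

**Subprocedure longest_match($x$).** Start with $C=F$. Write $C(v)$ for the set of members of $C$ that have $v$ as a prefix. Repeat the following.

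1. Choose a longest $v\in C$ with $|C(v)|>|C|/2$, and test it.
2. If it fails, replace $C$ by $C-C(v)$.
3. If it passes, test its children $v_1,v_2,\dots$ in $C$, in order of nonincreasing $|C(v_i)|$. At the first child that passes, replace $C$ by $C(v_i)$. If none passes, return $v$.

This is the search of [FPV21], with the children ordered by size as in tree search with edge queries [EKS16].

**The Algorithm: CFA**

```
Π := ∅;  F := {ε};  queue := (ε);  ask PMO about ε;
while the queue is not empty do
    remove its first word u;  Y := ε;  x := u;
    while |Y| < ‖u\L‖ do                      /* one round */
        w := longest_match(x);
        if w = ε then
            add a new name P to Π;  u_P := x;  w := P;
            ask PMO about xa, for every letter a;
            append to the queue each xa with a positive answer;
            κ(P) := the least a for which ‖xa\L‖ is smallest;
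        append w to Y, and update F;
        for each symbol P' of w in turn, append κ(P') to x;
    record Y as Y_u;
apply the reconstruction of Section 3.3, and output its grammar.
```

### 4.4 Correctness and Complexity of the Algorithm

Let $L\in\mathcal S(m,n,t)$. The algorithm is given neither $n$ nor $t$.

**Lemma 4.5.** *The call longest_match$(x)$ returns the longest prefix of $Y_x$ that belongs to $F$. It uses $O(n+n\log|F|/\log n)$ queries.*

*Proof.* Let $w^*$ be that prefix. A node passes its test exactly when it is a prefix of $w^*$. Thus $C$ remains a connected subtree containing $w^*$, and the returned node is $w^*$.

A failure in step 2 costs one query and at least halves $C$. A success at the $i$-th child costs at most $i+1$ queries. By the choice of $v$ and the ordering of the children, it divides $|C|$ by at least $\max(2,i)$. For $1\le i\le n$,
$$\frac{i+1}{\log\max(2,i)}=O\!\left(\frac n{\log n}\right).$$
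So these iterations cost $O(n\log|F|/\log n)$ queries in total. The last iteration costs at most $n+1$. □

**Lemma 4.6.** *CFA constructs a trace table of $L$ using at most $mn+1$ PMO queries. Its strings have length at most $\tau=(2n+1)t$.*

*Proof.* We maintain that names denote distinct primes, that $Y$ is a prefix of the true trace $Y_u$, and that $x=u\bar\kappa(Y)$. By Lemma 3.3, the rest of $Y_u$ is then $Y_x$.

A nonempty match extends $Y$ correctly. An empty match means that the first symbol of $Y_x$ has not yet occurred. It is therefore a new prime $P=\mathrm{top}(x\backslash L)$, and the PMO answers determine $\kappa(P)$ correctly. Thus the invariant holds.

Since $|\Pi_L|\le n$, at most $n$ names are introduced. Hence there are at most $mn+1$ PMO queries and as many queued words. Every round lengthens $Y$, so the loops terminate. Each $Y_{u_P}$ is a known suffix of the string in which $P$ was found, so the result is a trace table.

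Finally, $|Y_\varepsilon|\le t$, and $Y_{u_Pa}$ is at most $2t$ longer than the string in which $P$ was found. A chain of such discoveries involves at most $n$ primes. □

The next count adapts the usual comparison of Lempel–Ziv parsings with grammars [Ry03].

**Lemma 4.7.** *CFA performs at most $3mn+2n+1$ rounds.*

*Proof.* Fix a grammar for $L$ with at most $n$ nonterminals, and write $\lambda(\alpha)$ for $\lambda(L(\alpha))$. Arrange the recorded strings in the order of their construction. We divide them into blocks.

Initially $Y_\varepsilon=\lambda(S)$ is one block. For another string $Y_{u_Pa}$, let $S\Rightarrow^*u_PA\beta$ and let $A\to a\alpha$ be the applicable rule. Then
$$Y_{u_Pa}=\lambda(\alpha)\lambda(\beta).$$
Use one block for each nonterminal of $\alpha$, and one for $\lambda(\beta)$. The last is a suffix of $Y_{u_P}$, so it occurs in a string completed earlier. So far there are at most $3mn+1$ blocks.

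Scan the blocks in order. On first meeting a block belonging to a nonterminal $A$, split it according to
$$\lambda(A)=\mathrm{top}(L(A))\,\lambda(\alpha_A),$$
where $A\to\kappa(L(A))\,\alpha_A$ is a rule. This gives one single-symbol block and at most two nonterminal blocks. Continue the scan with these new blocks. Each nonterminal is split at most once, so at most $2n$ blocks are added.

Nonterminals arising inside the split block of $A$ have smaller norm than $A$. Hence every other block belonging to $A$ starts after that block ends. Consequently, each final block is a single symbol or has an occurrence that ends before the block starts.

If a round starts inside a block, the rest of that block is thus a single symbol or a member of $F$. The round reaches at least the end of the block. So at most one round starts in each block. □

**[Time and query complexity]** At all times
$$|F|\le(mn+1)\tau^2+1=O(mn^3t^2).$$
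Lemmas 4.5 and 4.7 therefore give $O(mn^2\log(mnt)/\log n)$ CFO queries.

Appending one symbol updates at most $\tau$ nodes of $F$, and $x_w$ is stored as a pointer to an occurrence of $w$. Apart from writing queries, a search takes $\tilde O(mn^3t^2)$ time, and there are $O(mn)$ searches. Query words have length $O(n\tau)$, so writing all of them takes $\tilde O(mn^4t)$ time. With Lemma 3.4, the total time is $\tilde O(m^2n^4t^2)$.

CFA uses PMO only to learn whether $u\backslash L$ is empty and, if not, its norm. CFO answers "Yes" to $(u,u,k)$ exactly when $u\backslash L\ne\emptyset$ and $k\le\|u\backslash L\|$. By doubling and binary search, each PMO query can be replaced by $O(\log\tau)$ CFO queries. The extra $O(mn\log(nt))$ queries lie within the bound above.

We have proved:

**Theorem 4.3.** *A deterministic algorithm, given only $\Sigma$ and CFO, outputs a simple grammar for every $L\in\mathcal S(m,n,t)$. It runs in time $\tilde O(m^2n^4t^2)$ and asks*
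$$O\!\left(mn^2\,\frac{\log(mnt)}{\log n}\right)$$
*queries. Since we may take $t<2^n$, this is $O(mn^2(n+\log m)/\log n)$ queries regardless of thickness.*

The factor $mn^2$ is necessary.

**Theorem 4.4.** *Let $m\ge3$, $n\ge4$ and $r=\lfloor n/2\rfloor$. Every deterministic learner for $\mathcal S(m,n,1)$ using PMO and CFO needs at least $(m-2)r(r-1)/2$ queries in the worst case.*

*Proof.* Write $\Sigma=\{a,e\}\cup\Delta$ with $|\Delta|=m-2$, and fix $d\in\Delta$. A *cell* is a pair $(i,b)$ with $1\le i\le r$ and $b\in\Delta$. For each map $\varphi$ from cells to $\mathbb Z_r$, take the grammar with initial symbol $T_1$ and rules
$$T_i\to e,\qquad T_i\to aT_{i+1}\ \ (i<r),\qquad T_i\to b\,Q_{\varphi(i,b)}\ \ (b\in\Delta),$$
$$Q_j\to e\mid aQ_{j+1}\ \ (j\in\mathbb Z_r),\qquad Q_0\to d.$$
The $2r$ nonterminal languages have norm one, so they are prime. The words $a^ke$ and $a^kd$ show that they are distinct. Hence different maps $\varphi$ give different languages. Let PMO complete with $e$ whenever the derivative is a nontrivial code.

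The derivative by $a^{i-1}ba^k$ is $L(Q_{\varphi(i,b)+k})$. The derivative by $a^{i-1}ba^kd$ is $\{\varepsilon\}$ if $\varphi(i,b)=-k$, and $\emptyset$ otherwise. Any other word leads to $\emptyset$, $\{\varepsilon\}$ or some $T_i$, independently of $\varphi$.

CFO tests nonemptiness when its third argument is $0$, tests equality of nontrivial codes when it is $1$, and otherwise answers "No". So each answer is determined by at most two equations $\varphi(c)=j$, or by one equation $\varphi(c)-\varphi(c')=j$ with $c\ne c'$.

An adversary starts with all cells free and handles the equations one at a time. It declares an equation false if the equation contains a free cell, and otherwise evaluates it. Once a free cell has occurred in $r-1$ equations, the adversary fixes its value so as to falsify those equations that have no other free cell. This is possible because each equation excludes at most one value.

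Between queries, the remaining free cells can be fixed one after another in the same way, with at least two choices for each. So the learner cannot stop while a cell is free. There are $(m-2)r$ cells, each needs $r-1$ occurrences, and one query supplies at most two occurrences. □

### 4.5 Example Run

**Example 4.2.** Let $L=\{b^iabc^ib\mid i\ge0\}$, with $P,B,C$ as in Example 3.1. CFA finds $P$ at $u_P=\varepsilon$ and $B$ at $u_B=a$, and then copies $B$. This gives $Y_\varepsilon=PBB$. It copies $Y_a=BB$ in one round. For $Y_b$ it copies $PB$, finds $C$ at $u_C=bab$, and copies $B$. The remaining strings are $Y_{ab}=Y_{babc}=B$.

The reconstruction starts from $W_P=PBB$, $W_B=BB$ and $W_C=CB$. Comparison with $Y_b=PBCB$ shortens $W_P$ to $PB$. Later passes shorten $W_B$ to $B$ and $W_C$ to $C$. The decompositions found are
$$L=P\cdot B,\quad a\backslash P=B,\quad b\backslash P=P\cdot C,\quad b\backslash B=c\backslash C=\{\varepsilon\}.$$
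Lemma 3.1 turns them into the following grammar, with initial symbol $[PB]$:
$$[PB]\to a[B][B]\mid b[PC][B],\qquad[PC]\to a[B][C]\mid b[PC][C],$$
$$[B]\to b,\qquad[C]\to c.\qquad\square$$

## 5. Concluding Remarks

Yokomori closes by proposing an extension to strict deterministic and LL($k$) grammars. These generate all simple languages, so Theorem 4.1 rules out such an extension with his oracles.

Polynomial learnability needs only the case $k=1$ of CFO, together with PMO. Each trace symbol can then be compared separately with the known primes, which gives $O(mn^3t)$ queries by Lemma 4.6. Allowing general $k$ is what makes the dependence on thickness logarithmic in our algorithm.

We leave two questions open. Can the factor $\log(mnt)/\log n$ be removed for all $m$ and $t$? And if query words may be written in compressed form, can the running time also be made polynomial in $m$ and $n$ alone?
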